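# An Exact Slope-Ratio Limit for Single-Gain Adaptive Switching Control of Uncertain MIMO Systems with Time-varying Delay and Dead-zone Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how nonlinear the dead-zones of a MIMO time-delay system may be when one switching gain is tuned online. The plant has $m\ge2$ inputs, a nonlinearity of known growth order, and an unknown state-dependent inertia matrix that is bounded and uniformly positive definite. The controller is a componentwise sign feedback, whose gain integrates a nondecreasing function of the filtered error norm, plus a fixed feedback of at most the known growth order. Some controller of this form gives global asymptotic tracking with bounded signals for all such plants if and only if the slope ratio allowed within a dead-zone branch is at most $3(2m-1)/(2m-3)$. Above this limit, in the first-order case without fixed feedback, adaptation destabilizes a plant that every frozen value of the gain stabilizes.

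## 1. Introduction

Dead-zones and delays are common in multi-input mechanical systems, whose channels are also coupled through an uncertain inertia matrix. A usual remedy is a switching feedback whose gain is raised until the error vanishes. This idea underlies high-gain adaptation (Willems and Byrnes, 1984) and adaptive sliding mode control (Huang et al., 2008; Plestan et al., 2010). This paper studies when it remains valid for coupled systems with nonlinear dead-zones.

The closest works are Zhang and Ge (2007), Li et al. (2015), Berger et al. (2021) and Zhou et al. (2022). Zhang and Ge obtained semiglobal results for MIMO delay systems with nonlinear dead-zones. Li et al. proposed a global design based on an integral Lyapunov–Krasovskii functional. However, their robust gain is positive only if

$$\gamma_2\|\beta_0^{-1}\|<1,\qquad \gamma_2\ge\|(I-B_dB^{-1})K\|. \tag{1}$$

Here $B_d$ is a diagonal approximation of the inertia $B$, the diagonal matrix $K$ holds the dead-zone slopes, and $\beta_0$ is a known lower bound on $K$. They suggest adjusting the robust parameters until the loop is stable. The funnel controller of Berger et al. admits delays and dead-zones under a high-gain property. Zhou et al. admit unknown actuator gains if an auxiliary matrix, independent of the last state, makes the effective input matrix sign definite. Both hypotheses tie the actuator gains to the inertia, and all these results are sufficient conditions.

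It is therefore natural to ask whether online tuning of the switching gain can remove every such link. We answer this exactly for sign feedback with one adaptive gain. The main contributions are:

i) Up to an explicit slope ratio, a suitable adaptive law gives global asymptotic tracking. It needs neither (1), a known lower slope bound, a regressor, nor a bound on the delay rate.

ii) Above that ratio, every law in the family diverges on some plant, from an arbitrarily small initial error. This persists under any fixed feedback of the growth order of the uncertainty.

iii) For first-order plants with bounded uncertainty, the classical law $\dot\rho=\gamma\|S\|$ has the exact limit $(2m-1)/(m-1)$.

iv) Two ways past the limit are quantified: the exact power by which the law must be normalized, and the growth order that added damping must exceed.

We know of no earlier threshold of this kind. Our Lyapunov functions integrate the actuator characteristic rather than the inertia. That idea is due to Persidskii (1969), and Hsu et al. (2000) applied it to sliding modes.

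## 2. Problem Statement and Assumptions

Consider, with $m\ge2$ and $x_i\in\mathbb R^m$,

$$\dot x_i=x_{i+1}\ (i<n),\qquad B(x)\dot x_n=F(x_\tau)+D(t)+u,\qquad y=x_1. \tag{2}$$

Here $x_\tau$ has blocks $x_k(t-\tau_k(t))$, and $u=g(v)$ has entries $g_i(v_i)$. Initial histories are bounded and continuous. The reference $y_d$ and its first $n$ derivatives are bounded and continuous.

**Assumption 2.1.** $B$ is continuous and symmetric, and $\underline bI\le B(x)\le\bar bI$ for unknown $\underline b,\bar b>0$.

**Assumption 2.2.** Each $g_i$ is continuous and vanishes on an unknown interval $[b_{il},b_{ir}]$ with $b_{il}<0<b_{ir}$. Each of its two outer branches is $C^1$ with slope in $[k,rk]$. The constant $k>0$ is unknown and may differ between branches.

**Assumption 2.3.** $F$ is continuous and $\|F(z)\|\le c_F\varrho(\|z\|)$ with $c_F$ unknown. The known function $\varrho\ge1$ is nondecreasing and locally Lipschitz, and $\varrho(s)\ge s$ if $n\ge2$. The disturbance $D$ is bounded and measurable, and the delays $\tau_k\ge0$ are continuous.

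**Remark 2.1.** The *slope ratio* $r\ge1$ measures nonlinearity only. Linear dead-zones have $r=1$, however unequal their slopes.

A controller is called *universal* if, for every such plant, reference and history, all closed-loop solutions exist for all time, all signals are bounded, and $e=y-y_d\to0$.

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $z_+=\max\{z,0\}$. Let $E_1,\dots,E_m$ be the coordinate vectors, and extend the sequence by $E_{j+m}=-E_j$. The $2m$ branches are

$$G_j(z)=-E_j^Tg(-zE_j),\qquad z\ge0.$$

Fix $\rho_*$ larger than all $|b_{il}|$ and $b_{ir}$. Then $c\rho\le G_j(\rho)\le C\rho$ for $\rho\ge\rho_*$. Define

$$\chi(\rho)=\max_j\frac{G_j'(\rho)}{G_j(\rho)},\qquad \Lambda=\frac{(2m-1)(r-1)}{2m-1+r}.$$

**Lemma 2.1.** There is a constant $C$ such that, for all $\rho\ge\bar\rho\ge\rho_*$,

$$\int_{\bar\rho}^{\rho}\chi\le(1+\Lambda)\ln(\rho/\bar\rho)+C.$$

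*Proof.* Divide each $G_j$ by its constant $k$, and add a constant so that $G_j(\rho_*)=\rho_*$. This changes $\chi$ by $O(\rho^{-2})$, which is integrable. The case $r=1$ is now immediate, so let $r>1$.

Put $\xi=\ln\rho$, $z_j=G_j/\rho$ and $k_j=G_j'$. Then $z_j,k_j\in[1,r]$ and $dz_j/d\xi=k_j-z_j$. Consider the concave function

$$\Psi(\theta)=\frac{r\theta}{1+(r-1)\theta},\qquad 0\le\theta\le1,$$

and let $\alpha=\Psi'(1/(2m))$. We have

$$\rho\chi=\max_j k_j/z_j\le\alpha+\sum_{j=1}^{2m}(k_j/z_j-\alpha)_+.$$

The convex function $k\mapsto(k/z-\alpha)_+$ lies below its chord on $[1,r]$. Hence

$$(k/z-\alpha)_+\le\Pi(z)+q(z)(k-z),$$

where $q$ is continuous and, with $\theta=(z-1)/(r-1)$,

$$\Pi(z)=(1-\theta)(1/z-\alpha)_++\theta(r/z-\alpha)_+.$$

The value $\Pi(z)$ is one of $0$, $\Psi(\theta)-\alpha\theta$ and $\Psi(1)-\alpha$. By concavity, each is at most $\Psi(1/(2m))-\alpha/(2m)$. Therefore

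$$\rho\chi\le2m\,\Psi\!\left(\frac1{2m}\right)+\sum_jq(z_j)\frac{dz_j}{d\xi}.$$

The first term equals $1+\Lambda$. The sum has a bounded integral in $\xi$, because $z_j\in[1,r]$. ∎

The next lemma uses the BFGS matrix formula. Bárta et al. (2012) similarly choose a metric to realize a prescribed descent direction.

**Lemma 2.2.** Let $\Gamma\subset\mathbb R^m$ be a properly embedded $C^1$ curve, possibly with an endpoint.

(a) A locally Lipschitz map on $\Gamma$ has a locally Lipschitz extension to $\mathbb R^m$ with values in the convex hull of its range.

(b) Let $u,q:\Gamma\to\mathbb R^m\setminus\{0\}$ be locally Lipschitz, with $c\le\|u\|/\|q\|\le C$ and $u^Tq\ge c\|u\|\|q\|$. Then $Bq=u$ on $\Gamma$ for some locally Lipschitz $B$ on $\mathbb R^m$ satisfying Assumption 2.1.

*Proof.* For (a), compose the map with local Lipschitz retractions onto $\Gamma$, use one of its values on the complement of $\Gamma$, and glue by a partition of unity. For (b), set

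$$B=\frac{uu^T}{u^Tq}+I-\frac{qq^T}{q^Tq}$$

on $\Gamma$. This matrix is positive definite and satisfies $Bq=u$. It depends continuously on $(u,q)/\|q\|$, which lies in a compact set where $u^Tq>0$. Its eigenvalues are thus bounded above and away from zero. Now apply (a). ∎

## 3. Control Design and Analysis

Let $S=e^{(n-1)}+\lambda_1e^{(n-2)}+\dots+\lambda_{n-1}e$ be a filtered error with Hurwitz coefficients, and let $s_i$ be its entries. Then

$$B\dot S=u+f_0,\qquad f_0=F(x_\tau)+D+B\nu,$$

where $\nu=-y_d^{(n)}+\lambda_1e^{(n-1)}+\dots+\lambda_{n-1}\dot e$. The filter is stable, so $S\to0$ implies $e\to0$. Also, for $R\ge1$,

$$\|S\|\le R\text{ on }[0,t]\ \Longrightarrow\ \|x\|\le CR,\quad\|f_0\|\le C\varrho(CR)\text{ on }[0,t]. \tag{3}$$

Here $C$ depends on the plant, reference and history, but not on $R$ or $t$.

We study the controllers

$$v=w(t,x)-\rho\sigma,\quad\sigma_i\in\operatorname{Sgn}(s_i),\qquad\dot\rho=\rho^{-a}h(\|S\|),\quad\rho(0)=\rho_0>0. \tag{4}$$

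The fixed feedback $w$ is locally Lipschitz. The exponent $a>-1$ normalizes the law, and $a=0$ is the usual choice. We set $\operatorname{Sgn}(0)=[-1,1]$. Solutions are those of the resulting Filippov inclusion, so they exist locally and continue while bounded. Differential relations below hold almost everywhere.

For $p\ge0$, let $\mathcal H_p$ consist of the locally Lipschitz functions $h$ with $h(0)=0$ for which $h(s)/s^p$ is positive and nondecreasing on $(0,\infty)$. Put

$$\beta=\frac{2+a}{1+p},\qquad H(s)=\int_0^sh.$$

**Convergence when $\Lambda\le\beta$.** Let $\|w\|\le C\varrho(\|x\|)$. Choose $h\in\mathcal H_p$ such that, for arbitrarily large $L$, there are $R\ge L$ and $A>0$ with

$$h(s)=As^p\text{ on }[R,LR],\qquad P:=(AR^{1+p})^{1/(2+a)}\ge L\varrho(L^2R). \tag{5}$$

Such a law exists for every $\varrho$. Take $h(s)/s^p$ continuous, piecewise linear and nondecreasing, equal to $s$ on $[0,1]$, and equal to a large enough constant on each interval $[(L!)^2,L(L!)^2]$, $L\ge2$.

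Write $u^0=g(-\rho\sigma)$ and $B\dot S=u^0+f$. Since $g$ is globally Lipschitz, $f$ also satisfies the bound in (3). Consider

$$V_1=\sum_{j=1}^{2m}G_j(\rho)(E_j^TS)_+.$$

For $\rho\ge\rho_*$ we have $c\rho\|S\|\le V_1\le C\rho\|S\|$. Since $\dot s_i=0$ almost everywhere on $\{s_i=0\}$,

$$\dot V_1\le-(u^0)^TB^{-1}(u^0+f)+\chi(\rho)\dot\rho V_1. \tag{6}$$

Suppose that, on an interval starting at $t_1$,

$$\bar\rho:=\rho(t_1)\ge\rho_*,\qquad\|f\|\le c_0\bar\rho,\qquad h(\|S\|)\le A\|S\|^p, \tag{7}$$

where $c_0$ is small and depends only on the plant. Where $S\ne0$, the first term of (6) is at most $-c\rho^2$, and $\dot\rho\le CA\rho^{-a-p}V_1^p$. Thus $W=V_1^{1+p}$ satisfies

$$\dot W\le(1+p)\chi\dot\rho W-\frac cA\rho^{2+a+p}\dot\rho.$$

On $\{S=0\}$ both sides vanish almost everywhere.

Since $(1+p)(1+\Lambda)\le3+a+p$, Lemma 2.1 bounds the integrating factor:

$$J:=\exp\Big((1+p)\int_{\bar\rho}^\rho\chi\Big)\le C(\rho/\bar\rho)^{(1+p)(1+\Lambda)}\le C(\rho/\bar\rho)^{3+a+p}.$$

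Integration gives

$$\frac WJ+\frac cA\bar\rho^{\,3+a+p}\ln\frac\rho{\bar\rho}\le W(t_1).$$

Consequently, with $C$ independent of $A$ and $t_1$,

$$\ln\frac\rho{\bar\rho}\le C\frac{A\|S(t_1)\|^{1+p}}{\bar\rho^{\,2+a}},\qquad\|S\|\le C\Big(\frac\rho{\bar\rho}\Big)^{\Lambda}\|S(t_1)\|. \tag{8}$$

Suppose now that $S$ is unbounded on its maximal interval of existence. Take $L$ large in (5). Let $t_2$ be the first time with $\|S\|=LR$, and let $t_0$ be the last earlier time with $\|S\|=R$. By (3) and (5), $\|f\|\le CP/L$ on $[0,t_2]$.

Let $t_1$ be the first time in $[t_0,t_2]$ with $\rho\ge P$, or $t_1=t_2$ if there is none. On $[t_0,t_1)$ we have $\|\dot S\|\le CP$, so

$$\frac d{dt}\|S\|^{1+p}\le CP\|S\|^p=\frac{CP}{A}\rho^a\dot\rho.$$

As $a>-1$, this yields

$$\|S(t_1)\|^{1+p}\le R^{1+p}+CP^{2+a}/A\le CR^{1+p}.$$

For large $L$ it follows that $t_1<t_2$, and (7) holds on $[t_1,t_2]$ with $\bar\rho\ge P$. Then (8) gives $\rho/\bar\rho\le C$ and $LR=\|S(t_2)\|\le CR$. Since $C$ does not depend on $L$, this is a contradiction.

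Hence $S$, $x$ and $f$ are bounded. The quantity $\rho^{1+a}$ grows at most linearly, so the solution is global. If $\rho$ were unbounded, (7) would hold on some $[t_1,\infty)$ for some $A$, and (8) would bound $\rho$. So $\rho$ is bounded, $h(\|S\|)$ is integrable, and $\dot S$ is bounded. Barbalat's lemma gives $S\to0$. We have proved:

**Theorem 3.1.** Under Assumptions 2.1–2.3, let $\Lambda\le\beta$ and $\|w\|\le C\varrho(\|x\|)$, and let $h\in\mathcal H_p$ satisfy (5). Then the controller (4) is universal.

**Divergence when $\Lambda>\beta$.** Now take any $h\in\mathcal H_p$, any $\rho_0>0$, and any $w$ with

$$\|w(t,x)\|\le C\big(\varrho(\|x\|)+H(\|S\|)^{1/(2+a)}\big). \tag{9}$$

Set $y_d=0$, $D=0$ and $\tau_k=0$. The error will visit the $2m$ half-axes in turn. While it waits on one of them, the gain climbs a steep part of the corresponding branch. The inertia then uses this stronger actuator to carry the error farther out on the next half-axis.

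*Step 1: the dead-zones.* Let $\kappa$ be a smooth $2m$-periodic function with values in $[1,r]$, equal to $r$ on $[0,1]$. Its mean $\bar\kappa$ can be arbitrarily close to $1+(r-1)/(2m)=r/(1+\Lambda)$. Choose it so that $r/\bar\kappa>1+\beta$. For $Q>1$ define

$$G(z)=\int_0^z\kappa(\log_Q\zeta)\,d\zeta.$$

Then $G(z)\ge z$, $G(Q^{2m}z)=Q^{2m}G(z)$, and $G(Q)=G(1)+r(Q-1)$. As $Q\downarrow1$,

$$G(1)=\ln Q\int_{-\infty}^0\kappa(\xi)Q^\xi d\xi\to\bar\kappa,\qquad\log_Q\frac{G(Q)}{G(1)}\to\frac r{\bar\kappa}.$$

We can therefore fix $Q$ with

$$G(Q)>Q^{1+\beta}G(1). \tag{10}$$

Next fix $0<\delta<\min\{1,Q-1\}$ so small that $\Theta=(1+\delta)Q^\beta$ satisfies

$$G(Q)-\delta>\Theta\,Q\,G(1+\delta).$$

Define the branches by

$$G_j(\rho)=\big(Q^jG(Q^{1-j}\rho/\rho_0)-\delta\big)_+.$$

They are $2m$-periodic in $j$, smooth beyond their break points, and satisfy Assumption 2.2. With $\rho_j=Q^j\rho_0$, we have for $j\ge1$

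$$G_j(\rho)\ge(1-\delta)Q^j\qquad\text{if }\rho\ge\rho_{j-1}, \tag{11}$$

$$G_j(\rho)-\Theta G_{j+1}(\rho)\ge cQ^j\qquad\text{if }\rho_j\le\rho\le(1+\delta)\rho_j. \tag{12}$$

*Step 2: the path.* Let $\omega>0$ be small. Until $\omega$ is fixed in Step 4, the constants $c,C$ are independent of both $\omega$ and $j$. Define radii by

$$H(R_j^-)=\omega\rho_j^{2+a},\qquad H(R_j^+)=(1+\delta)\omega\rho_j^{2+a}.$$

Since $h\in\mathcal H_p$, we have $H(\lambda s)\ge\lambda^{1+p}H(s)$ for $\lambda\ge1$. Hence

$$R_j^-<R_j^+<R_{j+1}^-,\qquad R_{j+1}^+\le\Theta R_j^-,\qquad R_j^-\to\infty. \tag{13}$$

Consider the polygonal path

$$R_1^+E_1\to R_1^-E_1\to R_2^+E_2\to R_2^-E_2\to\cdots.$$

It does not meet itself. Segments on the same half-axis are disjoint, and successive chords in the same quadrant have both intercepts strictly increasing.

Round each corner by a smooth convex arc in the plane of its two edges. Use disjoint balls so small that they meet no other edge. This gives a smooth, properly embedded curve $\Gamma(\ell)$, parametrized by arclength. It alternates between straight axial pieces $\mathcal A_j$ and transits $\mathcal T_j$. Each transit consists of a chord and two arcs, in the closed quadrant spanned by $E_j$ and $E_{j+1}$. Put $\mathcal T_0=\emptyset$.

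At a fraction $\theta\le1/2$ of the way from either end of the $j$th chord, the norm is at most $R_{j+1}^+(1-\theta/2)$. The chord has length at most $\sqrt2R_{j+1}^+$. Since $h$ is nondecreasing, its integral along the chord is at most $4\sqrt2H(R_{j+1}^+)$. With sufficiently small arcs,

$$\int_{\mathcal T_j\cup\mathcal A_{j+1}}h(\|\Gamma\|)\,d\ell\le C\omega\rho_j^{2+a},\qquad j\ge0. \tag{14}$$

Before rounding, the integral over the $j$th axial segment is $\delta\omega\rho_j^{2+a}$. We can thus also choose smooth functions $0\le\eta_j\le1$, supported in $\mathcal A_j$, with

$$\int\eta_j\,h(\|\Gamma\|)\,d\ell\ge\tfrac12\delta\omega\rho_j^{2+a}. \tag{15}$$

*Step 3: the timing.* For a function $\mu=1+\sum_j\alpha_j\eta_j$ with $\alpha_j\ge0$, define

$$\rho(\ell)^{2+a}=\rho_0^{2+a}+\int_0^\ell\mu\,h(\|\Gamma\|),\qquad\dot\ell=\frac{(2+a)\rho}{\mu},\quad\ell(0)=0.$$

Then $S(t)=\Gamma(\ell(t))$ and $\rho$ satisfy the adaptive law in (4).

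We choose the $\alpha_j$ inductively so that $\rho=\rho_j$ at the end of $\mathcal A_j$. Take $C\omega\le\delta$ in (14). Starting from $\rho_j$ with $\alpha_{j+1}=0$, the gain is at most $(1+\delta)\rho_j<\rho_{j+1}$ on $\mathcal T_j\cup\mathcal A_{j+1}$. By (15), some $\alpha_{j+1}\in(0,2/(\delta\omega)]$ brings it to exactly $\rho_{j+1}$. Thus $1\le\mu\le1+2/(\delta\omega)$, and

$$\rho\in[\rho_{j-1},\rho_j]\text{ on }\mathcal A_j,\qquad\rho\in[\rho_j,(1+\delta)\rho_j]\text{ on }\mathcal T_j.$$

Recover $x(t)$ from $S(t)$ through the filter, with $x_i(0)=0$ for $i<n$.

*Step 4: the inertia.* On $\mathcal T_j$ set $\sigma=E_j+E_{j+1}$. On $\mathcal A_j$ set

$$\sigma=E_j+(1-\theta)E_{j-1}+\theta E_{j+1},$$

where $\theta$ runs linearly from $0$ to $1$. This selection is locally Lipschitz and satisfies $\sigma_i\in\operatorname{Sgn}(s_i)$. We claim that $u^0=g(-\rho\sigma)$ obeys

$$(u^0)^T\Gamma'\ge cQ^j\qquad\text{on }\mathcal A_j\cup\mathcal T_j. \tag{16}$$

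On $\mathcal A_j$ the left side equals $G_j(\rho)$, so (11) applies. On $\mathcal T_j$ we have $u^0=-G_jE_j-G_{j+1}E_{j+1}$. By (12) and (13), its product with the unit direction of the chord is

$$\frac{G_jR_j^--G_{j+1}R_{j+1}^+}{\sqrt{(R_j^-)^2+(R_{j+1}^+)^2}}\ge\frac{G_j-\Theta G_{j+1}}{\sqrt2\,\Theta}\ge cQ^j.$$

By (11), the same bound holds for the directions $-E_j$ and $-E_{j+1}$. A unit tangent of an arc is a nonnegative combination of two of these three unit vectors, with coefficients summing to at least one. This proves (16).

Along the trajectory, split $w=w_1+w_2$ in proportion to the two terms of (9). Then $\|w_1\|\le C\varrho(\|x\|)$, while $\|w_2\|\le C\omega^{1/(2+a)}Q^j$ on $\mathcal A_j\cup\mathcal T_j$. Fix $\omega$ so small that (16), with a smaller $c$, also holds for

$$\tilde u=g(w_2-\rho\sigma).$$

Both $\|\tilde u\|$ and $\|\dot S\|$ lie between constant multiples of $Q^j$ on $\mathcal A_j\cup\mathcal T_j$. Lemma 2.2(b) gives a matrix $B$, depending on $x$ through $S$, such that $B\dot S=\tilde u$ along the trajectory.

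*Step 5: the closed loop.* Let $u=g(w-\rho\sigma)$. The function

$$\tilde F=\frac{\tilde u-u-B\nu}{\varrho(\|x\|)}$$

is bounded and locally Lipschitz along $\Gamma$. Extend it by Lemma 2.2(a), and put $F(x)=\varrho(\|x\|)\tilde F(S)$. Assumption 2.3 holds, and $(x,\rho)$ solves (2) and (4). If $n=1$ and $\|w\|\le CH(\|S\|)^{1/(2+a)}$, we may take $w_2=w$, which gives $F=0$.

This is the only solution from its initial state. Indeed, every solution has $u_i=m_i-d_i\varsigma_i$ with $\varsigma_i\in\operatorname{Sgn}(s_i)$, where $m_i\mp d_i=g_i(w_i\mp\rho)$. The functions $m_i$ and $d_i\ge0$ are locally Lipschitz. Let $\Delta$ denote differences between two solutions, and put

$$Y=\Delta S^TB(x)\Delta S+\sum_{i<n}\|\Delta x_i\|^2+|\Delta\rho|^2.$$

Since $\Delta s_i\Delta\varsigma_i\ge0$ and all other data are locally Lipschitz, $\dot Y\le CY$ on compact time intervals. Hence $Y\equiv0$.

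Finally, let $n=1$ and $w=0$, and freeze $\rho\ge\rho_0$. Then $f=0$ and every $G_j(\rho)\ge Q-\delta>0$. The computation behind (6) gives $\dot V_1\le-c$ whenever $S\ne0$. We have proved:

**Theorem 3.2.** Let $\Lambda>\beta$. For every controller (4) with $h\in\mathcal H_p$ and $w$ satisfying (9), and every $\varepsilon>0$, there are a plant satisfying Assumptions 2.1–2.3 and an initial state of norm below $\varepsilon$ with the following properties.

(a) With $y_d=0$, the solution is unique, and $\|x\|$ and $\rho$ tend to infinity in finite or infinite time.

(b) The plant has no delay or disturbance. If $n=1$ and $\|w\|\le CH(\|S\|)^{1/(2+a)}$, then also $F=0$.

(c) If $n=1$ and $w=0$, every constant gain $\rho\ge\rho_0$ drives every state of this plant to zero in finite time.

Theorems 3.1 and 3.2 together give the main result.

**Theorem 3.3.** Let $m\ge2$, $n\ge1$, $a>-1$ and $p\ge0$. Under Assumptions 2.1–2.3, a universal controller (4) with $h\in\mathcal H_p$ and $\|w\|\le C\varrho(\|x\|)$ exists if and only if

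$$\boxed{\ \frac{(2m-1)(r-1)}{2m-1+r}\le\frac{2+a}{1+p}\ }. \tag{17}$$

**Remark 3.1.** Li et al. (2015) take the upper slope bounds to be unknown. The design (5) does not use $r$, and $\Lambda\uparrow2m-1$ as $r\to\infty$. So, for $p=0$, one controller of this family serves all $r$ if and only if $a\ge2m-3$. Equivalently, a gain $\rho=k^b$ with $\dot k=h(\|S\|)$ must have $b\le1/(2m-2)$.

**Damping beyond the limit.** It remains to see whether the growth order in (9) can be raised. Put $\psi=\varrho+H^{1/(2+a)}$ and take

$$w_i=-\phi(|s_i|)\operatorname{sgn}s_i,\qquad\lim_{s\to\infty}\frac{\phi(s)}{\psi(Ls)}=\infty\ \text{ for every }L>0, \tag{18}$$

where $\phi$ is nondecreasing and locally Lipschitz with $\phi(0)=0$. Define

$$V_2=\sum_{j=1}^{2m}\int_0^{(E_j^TS)_+}G_j(\rho+\phi(z))\,dz.$$

Monotonicity gives $V_2\le\|u\|\|S\|$. As in (6), for a constant $C_1$,

$$\dot V_2\le-c\|u\|^2+C\|f_0\|^2+C_1\|S\|\dot\rho.$$

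Suppose $\|S\|\le R$ on $[0,t_2]$. Let $P=M\psi(MR)$, with $M$ large and independent of $R$. Then

$$\|f_0\|\le CP/M,\qquad\|S\|h(\|S\|)\le H(2R)\le(P/M)^{2+a}.$$

If $\rho\ge P$ and $S\ne0$, then $\|u\|\ge c\rho$, and so $\dot V_2\le-c\rho^2$. If $\rho<P$ and $V_2\ge PR$, then $\|u\|\ge P$, and so $\dot V_2\le C_1R\dot\rho$.

Thus $V_2+C_1R(P-\rho)_+$ does not increase while it exceeds $(1+C_1)PR$. For large $R$ it starts below that level. But $\|S(t_2)\|=R$ would give $V_2\ge cR\,\phi(R/(2\sqrt m))$, which contradicts (18) for large $R$.

So $S$ is bounded and the solution is global. If $\rho$ ever reaches the corresponding $P$, then $S$ reaches zero in finite time and stays there. Hence $\rho$ is bounded, and Barbalat's lemma applies as before. This proves:

**Theorem 3.4.** Under Assumptions 2.1–2.3, the controller (4) with damping (18) is universal for every $r\ge1$, $a>-1$ and $h\in\mathcal H_0$.

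**Remark 3.2.** Let $\varrho$ and $h$ be polynomials, and suppose that (17) fails. Then channelwise damping with $\phi=O(\psi)$ is never enough, whereas $\phi/\psi\to\infty$ always is.

## 4. Illustrative Examples

For $a=0$, condition (17) gives the following largest slope ratios.

| Adaptive laws | Largest $r$ | $m=2$ | $m=3$ | $m\to\infty$ |
|---|---|---|---|---|
| $h$ nondecreasing | $3(2m-1)/(2m-3)$ | $9$ | $5$ | $3$ |
| $h(s)/s$ nondecreasing | $(2m-1)/(m-1)$ | $3$ | $5/2$ | $2$ |
| $h(s)/s^2$ nondecreasing | $5(2m-1)/(6m-5)$ | $15/7$ | $25/13$ | $5/3$ |

First consider $n=1$, bounded $F$ (so $\varrho=1$), and the classical controller

$$v=-\rho\operatorname{sgn}S,\qquad\dot\rho=\gamma\|S\|.$$

The law $h(s)=\gamma s$ satisfies (5). Hence, for every $\gamma>0$, this controller is universal exactly when $r\le(2m-1)/(m-1)$. Above that value no linear feedback $w=-KS$ repairs it, even for $F=0$. This follows from Theorem 3.2(b), because $H(s)^{1/2}$ is proportional to $s$.

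For a concrete instance, take $m=2$, $r=4$ and $Q=2$. Let $\kappa=4$ on $[0,1]$ and $\kappa=1$ on $(1,4)$. Then $G(1)=6/5$ and $G(2)=26/5>4G(1)$. So (10) holds, and it survives smoothing of $\kappa$. On the resulting spiral, the gain and the radii $R_j^\pm$ double at every quarter turn.

Next consider the two-link manipulator of Li et al. (2015), with its full inertia matrix. At $q_2=0$ the first row of $B^{-1}$ is proportional to $(1,-3)$. For every diagonal $B_d$, the first row of $I-B_dB^{-1}$ therefore has norm at least $3/\sqrt{10}$. The right-hand slopes are $1.5$ and $2.5$, and the smallest slope is $0.5$. Thus $\gamma_2\|\beta_0^{-1}\|>2.8$, and (1) cannot be met. Its branches are linear, so $r=1$. Theorem 3.1 applies with $\varrho(s)=1+s^2$, the bounded gravity terms being treated as a disturbance.

## 5. Conclusions

For sign feedback with one adaptive gain and a fixed part of the order of the uncertainty, (17) is the exact condition under which online tuning removes all restrictions on inertial coupling. Beyond it, the rising gain can itself drive the error to infinity. Sufficient normalization or stronger channelwise damping restores convergence.

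The lower bound concerns the family (4) under the growth condition (9), not all controllers. It exhibits one divergent solution, for an inertia that depends on the last state $x_n$ and has no prescribed bound on its condition number. Adaptive unit-vector laws, and the threshold for a prescribed condition number, are not settled here.
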